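# REGRESSION ESTIMATES WITH A FIXED KERNEL OF FINITE DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hilbert kernel regression estimate needs no smoothing factor, but it is slow, it is not strongly pointwise consistent, and it may fail when $X$ has no density. We ask which defects remain if the kernel may involve $k$ observations at once. The estimates considered are averages of bounded predictions over all $k$-tuples of data pairs, with nonnegative weights given by a Borel function that does not depend on the sample size. We show by a Ramsey argument that no such estimate is universally consistent, whatever the value of $k$. The other two defects can be removed with $k=3$. We give a scale-invariant interpolating estimate that converges almost surely at almost every point when $X$ has a density and $Y$ is bounded. If also $\mathbf E\|X\|<\infty$, it attains the optimal pointwise rate in probability for a prescribed Hölder exponent $\beta\le1$.

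**Keywords and phrases.** Regression function estimation, Hilbert kernel, universal consistency, lower bounds, interpolation, Ramsey theory.

**Mathematics Subject Classifications:** Primary 62G08; secondary 62G20, 05D10.

## 1. Introduction.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. copies of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$, let $\mu$ be the law of $X$, and put $m(x)=\mathbf E(Y|X=x)$. The error of an estimate $m_n$ is measured by $J_n=\int|m_n-m|\,d\mu$. Devroye, Györfi and Krzyżak (1998) observed that the smoothing factor drops out of the Nadaraya-Watson formula for the kernel $\|u\|^{-d}$. What is left is the *Hilbert estimate*

$$m_n(x)=\frac{\sum_iY_i\|x-X_i\|^{-d}}{\sum_i\|x-X_i\|^{-d}}\ .$$

They proved that it converges in probability at $\mu$-almost all $x$ if $X$ has a density and $Y$ is bounded. They also showed that almost sure convergence can fail, and that the estimate can be inconsistent when $X$ is uniform on a segment in the plane. Finally, they asked which other fixed kernels give consistency.

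Mitra and Sire (2021) found that, under regularity conditions, the mean squared error of the Hilbert estimate is of order $1/\log n$. Barzilai, Kornowski and Shamir (2025) described how other powers of $\|u\|$ fail. Wang and Scott (2022) obtained consistency on manifolds with a kernel built for the given manifold. Interpolating estimates with optimal rates were given by Belkin, Rakhlin and Tsybakov (2019) and Chhor, Sigalla and Tsybakov (2022), but these have a smoothing factor.

To see how much can be done without one, we enlarge the class of kernels. An *estimate of degree $k$* has the form

$$m_n(x)=\frac{\sum_\tau K(x,\tau)\,G(x,\tau)}{\sum_\tau K(x,\tau)}\ ,\tag{1}$$

where $\tau$ runs through all $n^k$ ordered $k$-tuples of data pairs, and $0/0=0$. The kernel $K\ge0$ and the prediction $G$ are finite Borel functions that do not depend on $n$. We require $0\le G\le1$ when all responses are 0 or 1. At the data points themselves, $m_n$ may be defined in any way.

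No continuity, monotonicity or invariance is assumed, and $K$ may depend on the responses. The Hilbert estimate has degree one. Kernels of several observations were used for density estimation by Devroye and Krzyżak (1999).

The negative results mentioned above concern particular kernels, and their counterexamples do not carry over. Section 5 gives a single estimate of degree two that is consistent on smooth submanifolds of all positive dimensions and on many fractals. Nevertheless, we have the following lower bound.

**THEOREM 1.** *For every $k$ there is an $\epsilon_k>0$ with the following property. For every $d$ and every estimate of degree $k$, there is a distribution of $(X,Y)$ such that*

$$\limsup_{n\to\infty}\mathbf EJ_n\ge\epsilon_k\ .$$

*Here $\mu$ is nonatomic and supported in a line segment, $Y\in\{0,1\}$, and $m$ is infinitely differentiable on $\mathbb R^d$.*

The other defects of the Hilbert estimate disappear in degree three. Fix $\gamma\in(0,1)$, put $R_i=\|x-X_i\|$ and $h_{jl}=R_j^\gamma R_l^{1-\gamma}$, and define

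$$m_n(x)=\frac{\sum_{i,j,l}Y_i\,R_j^{-2d}\,h_{jl}^{-d}\,I_{R_i\le h_{jl}}}{\sum_{i,j,l}R_j^{-2d}\,h_{jl}^{-d}\,I_{R_i\le h_{jl}}}\ .\tag{2}$$

The kernel is homogeneous in the three distances, so a smoothing factor would again cancel.

**THEOREM 2.** *Let $m_n$ be given by (2). Let $X$ have any density $f$, and let $Y$ be bounded. Then:*

*(i) With probability one, $m_n(x)\to Y_i$ as $x\to X_i$, for each $i\le n$.*

*(ii) At almost all $x$ with $f(x)>0$, $m_n(x)\to m(x)$ almost surely. Also, $J_n\to0$ almost surely.*

*(iii) Let $0<\beta\le1$, $\gamma=d/(d+2\beta)$ and $\mathbf E\|X\|<\infty$. If $x$ is a Lebesgue point of $f$ with $f(x)>0$, and $|m(y)-m(x)|\le C_0\|y-x\|^\beta$ for all $y$, then*

$$m_n(x)-m(x)=O_{\mathbf P}\big(n^{-\beta/(2\beta+d)}\big)\ .$$

The rate in (iii) is the minimax rate of Stone (1980). Estimate (2) works because small distances reveal the sample size. Deriving window widths from nearest neighbor distances is an old idea (Wagner, 1975). The point here is that one homogeneous kernel can do it.

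This is also the difficulty in Theorem 1, since a kernel can find information about $n$ in many places, such as the closest pair or triple in the whole sample. Our tool is the partition theorem of Blass (1981). It leads to a Cantor set on which, for suitable sample sizes, the kernel gives little weight to observations at intermediate distances from $x$.

## 2. The distribution of $X$ in Theorem 1.

We put $X$ on the first coordinate axis and thus take $d=1$. All responses are 0 or 1. As $\mu$ will have no atoms, we may set $K(x,\tau)=0$ when $x$ occurs in $\tau$.

Consider infinite *words* whose $\ell$-th digit lies in a finite alphabet $\{0,\dots,a_\ell\}$, $a_\ell\ge1$. Words are ordered lexicographically. If $u<v$ first differ at position $\ell$, their *fork* is the prefix $u_1\cdots u_\ell$ of the smaller word, and $\ell$ is its *level*. Forks are ordered first by level and then lexicographically.

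The *pattern* of a finite list of words records the order of the words and the order of their forks, including all ties. Among $r$ distinct words there are exactly $r-1$ distinct forks, namely those of consecutive words.

We use the theorem of Blass (1981) in the following form. *Let the $r$-element subsets of a perfect set $P\subset\mathbb R$ be partitioned into finitely many Borel classes. Then there is a perfect $Q\subset P$ such that the class of a set $\{x_1<\dots<x_r\}\subset Q$ with distinct gaps $x_{i+1}-x_i$ depends only on the ranking of these gaps.*

**LEMMA 1.** *For every sequence of alphabets, there is a continuous strictly increasing map $\varphi$ from the words into $[0,1]$ with the following property. Identify words with their images. Fix responses $y_1,\dots,y_k$, and let $\tau=((z_a,y_a))_{a\le k}$ and $\tau'=((z'_a,y_a))_{a\le k}$. Then the truth of*

$$K(x,\tau')>2K(x,\tau)\tag{3}$$

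*depends only on the pattern of $(x,z_1,\dots,z_k,z'_1,\dots,z'_k)$.*

PROOF. Classify $\{x_1<\dots<x_r\}\subset[0,1]$ by recording whether (3) holds, for every choice of responses and every way of selecting $x,z_a,z'_a$ among the $x_i$. Apply Blass's theorem successively for $r=2,\dots,2k+1$ to obtain $Q$. It suffices to find a continuous strictly increasing $\varphi$ into $Q$ under which earlier forks give strictly larger distances.

Start with one class containing all words, and assign $Q$ to it. Treat the possible forks in their order. When the $t$-th fork $u_1\cdots u_\ell$ is reached, one class consists of the words that begin with $u_1\cdots u_{\ell-1}$ and have next digit at least $u_\ell$. Split this class according to whether that digit equals $u_\ell$ or exceeds it. Give the two parts disjoint perfect subsets of the old set, the first to the left of the second. Then shrink every assigned set to a perfect subset whose diameter is smaller than $1/t$ and smaller than all distances between assigned sets.

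Let $\varphi(u)$ be the point common to all sets assigned to $u$. Two words separated at step $t$ are mapped farther apart than any two words still together after that step. $\square$

Choose $b$ so large that, with probability at least $1-1/(4k+4)$, a string of $b$ fair bits contains every binary string of length $k$ in more than $2^{k^2}$ disjoint places. Put $A=(k+1)b$. An integer $D>A+1$ will be chosen in Lemma 2. The numbers $g=2D,4D,8D,\dots$ are called *stages*.

An *address* is a word whose digits are binary, except that for every stage $g$, digit $g+1$ has $kW_g^2$ possible values. Here $W_\ell$ is the number of address prefixes of length $\ell$.

We pad an address $u$ by inserting a *filler* after each digit. The filler after digit $\ell$ lists the values $F(u_1\cdots u_\ell)$, where $F$ runs in a fixed order through all $\{0,1\}$-valued functions of prefixes of length $\ell$. This list is repeated $2kW_\ell$ times. Two padded addresses never first differ inside a filler, so padding preserves patterns.

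Apply Lemma 1 to the padded alphabets, with arbitrary bits allowed in filler positions. Let $X$ be the image under $\varphi$ of a padded address whose address digits are independent and uniform. Its law $\mu$ is nonatomic. We identify points of its support with their addresses.

Fix a stage $g$. The addresses with a given prefix of length $g$ form a *cloud*. There are $W=W_g$ clouds, all of the same mass. Cut the positions $1,\dots,A$ into $k+1$ *upper windows* of length $b$, and the positions $g-A+1,\dots,g$ into $k+1$ *lower windows* of length $b$.

Call $x$ *good* if, in each window, it contains every binary string of length $k$ in more than $2^{k^2}$ disjoint places. The good points have measure at least $1/2$. The *ring* of $x$ is the set of addresses whose fork with $x$ has level in $(D,g-A]$.

## 3. Proof of Theorem 1.

For a sample $S$, let $T(S)$ be the denominator of (1), and let $T_{\rm ring}(S)$ be the contribution of the tuples that have a point in the ring of $x$. The main step is the following lemma, proved below.

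**LEMMA 2.** *For every $\eta\in(0,1)$ there are $\lambda$ and $D$, depending only on $k$ and $\eta$, such that the following holds at all sufficiently late stages. Let $x$ be good. Let $S$ be a sample of Poisson size with mean $\lambda W$, drawn from $\mu$ and any regression function with values in $[1/3,2/3]$. Then*

$$\mathbf P\{T_{\rm ring}(S)>\eta T(S)\}\le\eta\ .$$

Take $\eta=1/12$. The first $D$ digits divide the support of $\mu$ into $2^D$ disjoint compact cells. Let $P_0$ be the distribution with $m\equiv1/3$. For a cell $C$, let $P_C$ have $m=2/3$ on $C$ and $m=1/3$ on the other cells. All these functions have infinitely differentiable extensions.

Fix a late stage and a good $x\in C$. Let $P'$ have $m=2/3$ on the ring of $x$ and $m=1/3$ elsewhere. Couple Poisson samples from $P_0$ and $P'$ so that they differ only in the responses inside the ring. With probability at least $5/6$, both satisfy $T_{\rm ring}\le T/12$.

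On that event the two estimates at $x$ differ by at most $1/6$. Indeed, the tuples that avoid the ring are common to both samples. If their total weight is zero, both estimates are zero. Otherwise, both lie within $1/12$ of the weighted average of $G$ over these tuples. Writing $\hat m$ for the estimate based on a Poisson sample, we obtain

$$\mathbf E_0|\hat m(x)-1/3|+\mathbf E'|\hat m(x)-2/3|\ge\frac56\cdot\frac16>\frac18\ .\tag{4}$$

The distributions $P'$ and $P_C$ differ only on the addresses that share the first $g-A$ digits with $x$. The number of observations there is Poisson with mean $\nu=\lambda2^A$, which does not depend on the stage. Under $P_C$, the likelihood ratio of one such response has second moment $3/2$, so that of the whole sample has second moment $e^{\nu/2}$. As the error is at most one, the Cauchy-Schwarz inequality gives

$$\big(\mathbf E'|\hat m(x)-2/3|\big)^2\le e^{\nu/2}\,\mathbf E_C|\hat m(x)-2/3|\ .$$

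Together with (4), this yields

$$\mathbf E_0|\hat m(x)-1/3|+\mathbf E_C|\hat m(x)-2/3|\ge e^{-\nu/2}/256\ .$$

Integrate over the good $x\in C$ and sum over $C$. At every late stage, one of our $2^D+1$ distributions satisfies

$$\mathbf E\int|\hat m-m|\,d\mu\ge\epsilon_k\stackrel{\rm def}{=}\frac{e^{-\nu/2}}{512\,(2^D+1)}\ .$$

One distribution does so at infinitely many stages. The left side is an average of the numbers $\mathbf EJ_n\le1$ under a Poisson law whose mean tends to infinity. Hence $\limsup\mathbf EJ_n\ge\epsilon_k$. $\square$

Lemma 2 rests on a deterministic inequality. Call a finite set $S^*$ of data pairs *complete* if it has two properties:

- For every 0-1 sequence of length $k$, every cloud contains $k$ points of $S^*$ that carry these responses from left to right.
- No two among $x$ and the points of $S^*$ agree in their first $g+1$ digits.

A tuple from $S$ is *light* if each of its points lies in a cloud containing at most $L$ points of $S$.

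**LEMMA 3.** *Let $x$ be good, let $S^*$ be complete, and let $S\subset S^*$. Put $N=W_{g-A}=2^{-A}W$. The light tuples from $S$ that meet the ring have total weight at most*

$$\Big(2\,(2^{A+1}L)^k\,2^{A-D}+(LW)^k\,2^{-N}\Big)\,T(S^*)\ .\tag{5}$$

PROOF. Fix such a tuple $\tau$, with addresses $z_1,\dots,z_k$, and put $z_0=x$. We will move its middle forks up into an upper window and down into a lower window. Either the downward move increases the weight enormously, or the upward move, which can be made in many ways, loses at most half of it. All tuples constructed below carry the responses of $\tau$.

*Step 1: coding the middle forks.* The list $z_0,\dots,z_k$ has at most $k$ forks. Hence some upper window $U$ and some lower window $V$ contain no fork level.

Two indices belong to the same *group* if their addresses agree before $U$, and hence through $U$. They belong to the same *cluster* if their addresses agree before $V$, and hence through $V$. Let $\mathrm{head}(a)$ be the part of $z_a$ before $U$, and $\mathrm{tail}(a)$ the part after $V$.

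Let $v_1,\dots,v_s$ be the forks with levels between $U$ and $V$, in their order. Since $\tau$ meets the ring, $1\le s\le k$. A word *passes* the fork $u_1\cdots u_\ell$ if it begins with $u_1\cdots u_{\ell-1}$ and its next digit is at least $u_\ell$. It passes on side 0 if that digit equals $u_\ell$, and on side 1 otherwise. The clusters of a group are the leaves of a binary tree whose internal nodes are the $v_t$ arising in that group. The ancestors of a cluster are the $v_t$ that it passes, and they increase along the path from the root.

Define $\xi\in\{0,1\}^s$ by letting $\xi(t)$ be the side on which $x$ passes $v_t$, or 0 if it does not pass. As $x$ is good, it spells $\xi$ on more than $2^{k^2}$ disjoint intervals of $U$. On such an interval, $z_1,\dots,z_k$ together have at most $2^{k^2}$ possible readings. So there are disjoint intervals $U_1<U_2$ in $U$ such that each $z_a$ spells the same string $p_a$ on both, with $p_0=\xi$. Likewise, there are $V_1<V_2$ in $V$ on both of which $z_a$ spells $q_a$, with $q_0=\xi$.

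Let $c_a(t)$ be the side on which $z_a$ passes $v_t$, or $p_a(t)$ if it does not pass. We note three facts.

(a) The string $p_a$ depends only on the group of $a$, while $q_a$ and $c_a$ depend only on its cluster.

(b) If $z_a<z_{a'}$ have fork $v_t$, then $c_a$ and $c_{a'}$ first differ at $t$, and $c_a(t)=0$.

(c) Every group has exactly one cluster with $c_a=p_a$, called its *leader*. It is found by descending the tree and taking side $p_a(t)$ at $v_t$.

Call $a$ *fixed* if $c_a=p_a=q_a$, and *moving* otherwise. The cluster of $x$ is a fixed leader. Choose a cluster that contains a point of the ring, and call it *special*. It lies in the group of $x$ and is not the leader, so it is moving. Its first $D$ digits are those of $x$.

*Step 2: the new tuples.* For $w\in\{0,1\}^{D-A}$, obtain $\tau^-(w)$ from $\tau$ by writing $c_a$ on $U_1$ and $q_a$ on $U_2$. In the special cluster, also write $w$ on positions $A+1,\dots,D$.

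Define $\tau^+$ as follows. The address $z_a^+$ copies the leader of the group of $a$ through the end of $V$, except that it spells $p_a$ on $V_1$ and $c_a$ on $V_2$. It ends with $\mathrm{tail}(a)$. This rule gives $z_0^+=x$.

Just before $V_2$, two addresses $z_a^+$ have the same prefix exactly when their indices are in the same group. So for each $t$, one of the functions $F$ used in the filler preceding $V_2$ takes the value $p_a(t)$ on the prefix of $z_a^+$, for all $a$. That filler therefore contains successive $s$-element sets of positions $F_1<\dots<F_{2N}$, on each of which every padded $z_a^+$ spells $p_a$.

For $1\le j\le N$, obtain $\rho^j$ from the padded $\tau^+$ by writing $c_a$ on $F_{2j-1}$ and $q_a$ on $F_{2j}$. These words need not lie in the support of $\mu$, but Lemma 1 applies to them. None of these constructions changes a word whose index is fixed.

*Step 3: the patterns agree.* Consider the following model for a pair of tuples, in which $x$ is represented by either row with $a=0$:

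$$\begin{array}{lccccc}\text{first tuple:}&\mathrm{head}(a)&c_a&q_a&q_a&\mathrm{tail}(a)\\ \text{second tuple:}&\mathrm{head}(a)&p_a&p_a&c_a&\mathrm{tail}(a)\end{array}$$

Call the three middle parts segments 1, 2 and 3. After segment 2, a moving word of the first tuple has separated from all words except those of its own cluster in that tuple. A fixed word equals its partner in the second tuple. Thus the only effect of segment 3 is to split the groups of the second tuple into clusters, according to the strings $c_a$.

We claim that each pair in the table, together with $x$, has the pattern of the model. The table shows where the three segments are realized.

| pair | segment 1 | segment 2 | segment 3 |
|---|---|---|---|
| $(\tau^-(w),\tau)$ | $U_1$ | $U_2$ | $v_1,\dots,v_s$ |
| $(\tau,\rho^1)$ | $v_1,\dots,v_s$ | $V_1$ | $F_1$ |
| $(\rho^j,\rho^{j+1})$, $j<N$ | $F_{2j-1}$ | $F_{2j}$ | $F_{2j+1}$ |
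| $(\rho^N,\tau^+)$ | $F_{2N-1}$ | $F_{2N}$ | $V_2$ |

To verify this, read the words from left to right. Heads and tails are those of the model. Where the table lists a set of positions, the digits are those of the model, except possibly in segment 3 for moving words of the first tuple. Those digits are constant on clusters and create no fork.

Where the table lists $v_1,\dots,v_s$, fact (b) shows that these forks separate the words exactly as the strings $c_a$ do, and in the same order. In the second row we also use that the words of $\rho^1$ follow the leaders, whose strings $c_a$ equal $p_a$.

No fork occurs anywhere else. Words still together in $U$ are copied from one group. Words still together in $V$ are copied from one cluster. The digits $w$ are written on a whole cluster that has already separated. After segment 3, words that are still together belong to one cluster and agree up to their tails. This proves the claim.

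We next put $\tau^-(w)$ and $\tau^+$ inside $S^*$. In either tuple, the moving words that come from one cloud of $\tau$ occupy one cloud, which they share neither with $x$ nor with any other word of the pair in the table. Replace them by points of $S^*$ in that cloud having the same ties, order and responses. This is possible by completeness. All forks within a cloud have level $g+1$ and are ordered from left to right, so the patterns do not change.

*Step 4: counting.* By Lemma 1, inequality (3) holds either for all pairs in the table or for none.

If it holds for all, the chain $\tau,\rho^1,\dots,\rho^N,\tau^+$ gives

$$K(x,\tau)\le2^{-N}K(x,\tau^+)\le2^{-N}T(S^*)\ .$$

There are at most $(LW)^k$ light tuples. This accounts for the second term of (5).

If it holds for none, then $K(x,\tau)\le2K(x,\tau^-(w))$ for all $2^{D-A}$ strings $w$. Suppose we know $\tau^-(w)$, the first $A$ digits of each $z_a$, and the indices of the special cluster. Then we know $w$ and the cloud of every $z_a$, because the digits overwritten by $w$ were those of $x$. The map $(\tau,w)\mapsto\tau^-(w)$ is therefore at most $2^{kA}2^kL^k$-to-one. Summing over $w$ and over the tuples of this second kind gives

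$$2^{D-A}\sum_\tau K(x,\tau)\le2\,(2^{A+1}L)^k\,T(S^*)\ .$$

This is the first term of (5). $\square$

PROOF OF LEMMA 2. Divide the values of digit $g+1$ into $k$ consecutive blocks of size $W^2$. A *site* consists of a cloud, a block and a response. The restrictions of $S$ to different sites are independent Poisson processes, each with mean size between $\lambda/(3k)$ and $\lambda$.

Generate $S^*$ by conditioning each of these processes to be nonempty. Then empty each site independently, with the probability that the unconditioned process is empty. The result has the law of $S$. Given $S^*$, any given tuple is lost with probability at most $ke^{-\lambda/(3k)}$. By Markov's inequality,

$$\mathbf P\{T(S^*)>2T(S)\}\le2ke^{-\lambda/(3k)}\le\eta/3\ ,\tag{6}$$

where the last step fixes $\lambda$.

Every site of $S^*$ is occupied, so the first property of completeness holds. Within a site, digit $g+1$ takes any given value with probability at most $2/W^2$. The number of points of $S^*$ in a cloud has a second moment bounded in terms of $k$ and $\lambda$. Hence the second property fails with probability $O(1/W)$, which is at most $\eta/3$ at late stages.

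It remains to bound the weight $H$ of the tuples that are not light. We use two standard facts about Poisson processes (Last and Penrose, 2017, chapters 4 and 20). The Mecke equation gives a measure $\Lambda$ on tuples such that, for every measurable $\psi\ge0$,

$$\mathbf E\sum_\tau\psi(\tau,S)=\int\mathbf E\,\psi(\tau,S\cup\tau)\,\Lambda(d\tau)\ .$$

Here $\Lambda$ is a sum of products of the intensity measure, one for each way in which entries of $\tau$ can coincide. The Harris inequality says that a bounded increasing function and a bounded decreasing function of $S$ have nonpositive covariance.

Let $B_\tau$ be the event that some cloud met by $\tau$ contains more than $L-k$ points of $S$. This event is increasing. When $K(x,\tau)>0$, the function $K(x,\tau)/T(S\cup\tau)$ is decreasing and at most one. Therefore,

$$\mathbf E\,\frac{H}{T(S)}\le\int\mathbf P\{B_\tau\}\ \mathbf E\,\frac{K(x,\tau)}{T(S\cup\tau)}\ \Lambda(d\tau)\le k\,\mathbf P\{\mathrm{Poisson}(\lambda)>L-k\}\ .$$

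Choose $L$ to make this at most $\eta^2/6$. Then $H\le\eta T(S)/2$ except with probability $\eta/3$.

Finally, choose $D$ so that the first term in the parentheses of (5) is at most $\eta/8$. The second is at most $\eta/8$ at late stages, since $N=2^{-A}W$. Outside the three exceptional events, Lemma 3 and (6) give

$$T_{\rm ring}(S)\le H+\frac\eta4\,T(S^*)\le\eta\,T(S)\ .\qquad\square$$

## 4. Proof of Theorem 2.

**Part (i).** The data points are almost surely distinct. Let $x\to X_1$. If $j=1$ or $l=1$, then $h_{jl}\to0$, so the corresponding terms with $i\ne1$ eventually vanish. The other terms with $i\ne1$ stay bounded. The weight for $i=j=l=1$ is $R_1^{-3d}\to\infty$. Thus $m_n(x)\to Y_1$.

**Part (ii).** Assume $|Y|\le1$. Put $F(r)=\mathbf P\{R_1\le r\}$, $\rho=\min_{i\le n}R_i$, and

$$M(r)=\sum_iI_{R_i\le r}\ ,\qquad Z(r)=\sum_i(Y_i-m(x))I_{R_i\le r}\ .$$

By the Lebesgue differentiation theorem, at almost all $x$ with $f(x)>0$ we have, as $r\downarrow0$,

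$$F(r)/r^d\to c>0\ ,\qquad\mathbf E\{(Y_1-m(x))I_{R_1\le r}\}=o(F(r))\ .\tag{7}$$

Fix such an $x$. Then $F(r)\le Cr^d$ for some $C$ and all $r$. Let $\langle\cdot\rangle$ denote the average over pairs $(j,l)$ with weights proportional to $R_j^{-2d}$, and write $h=h_{jl}$. We have

$$m_n(x)-m(x)=\frac{\langle Z(h)/(nh^d)\rangle}{\langle M(h)/(nh^d)\rangle}\stackrel{\rm def}{=}\frac{I}{II}\ .$$

We first show that the windows are not too small. Clearly,

$$b_n\stackrel{\rm def}{=}\Big\langle\frac1{nh^d}\Big\rangle\le\frac{\rho^{-d\gamma}}n\cdot\frac1n\sum_lR_l^{-d(1-\gamma)}\ .\tag{8}$$

The last average has a finite limit almost surely, because $F(r)\le Cr^d$. The probabilities $\mathbf P\{R_n^d<1/(n\log^2n)\}$ are summable, so $\rho^{-d}\le n\log^2n$ eventually. Hence $b_n\log^2n\to0$ almost surely.

Nor are the windows too large. Since $\mathbf ER_1^{-2d}=\infty$, the strong law gives $\langle I_{R_j>t}\rangle\to0$ for every $t>0$. It also gives $\langle I_{R_l>t}\rangle\to1-F(t)$. Therefore $\langle I_{h>\delta}\rangle\to0$ almost surely for every $\delta>0$.

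Fix $\epsilon\in(0,1/2)$. By (7) and Lemma 4 below, there is a $\delta>0$ such that almost surely, for all large $n$ and all $r\le\delta$,

$$M(r)\ge\frac c4\,nr^d-\log^2n\ ,\qquad|Z(r)|\le2\epsilon Cnr^d+\log^2n\ .$$

It follows that

$$II\ge\frac c4\langle I_{h\le\delta}\rangle-b_n\log^2n\ ,\qquad|I|\le2\epsilon C+b_n\log^2n+2\delta^{-d}\langle I_{h>\delta}\rangle\ .$$

Thus $\liminf II\ge c/4$ and $I\to0$ almost surely. The statement about $J_n$ follows by Fubini's theorem and dominated convergence.

**Part (iii).** The hypotheses imply (7), so it suffices to bound $I$. Both $n\rho^d$ and its reciprocal are $O_{\mathbf P}(1)$. By (8), $b_n=O_{\mathbf P}(n^{\gamma-1})$. Daniels' inequality $\mathbf P\{\sup_rM(r)/(nF(r))\ge t\}\le1/t$ (see Shorack and Wellner, 1986) shows that

$$\Delta\stackrel{\rm def}{=}\sup_{r>0}\frac{M(r)}{nr^d}=O_{\mathbf P}(1)\ .$$

Split $Y_i-m(x)$ into $Y_i-m(X_i)$ and $m(X_i)-m(x)$. Given $X_1,\dots,X_n$, the inequalities of Minkowski and Jensen bound the $L_2$ norm of the first contribution to $I$ by

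$$\Big\langle\frac{\sqrt{M(h)}}{nh^d}\Big\rangle\le\sqrt{\Delta b_n}=O_{\mathbf P}\big(n^{-(1-\gamma)/2}\big)\ .$$

The second contribution is at most

$$C_0\Delta\langle h^\beta\rangle=C_0\Delta\,\langle R_j^{\gamma\beta}\rangle\cdot\frac1n\sum_lR_l^{(1-\gamma)\beta}$$

in absolute value. The last average is $O_{\mathbf P}(1)$ because $\mathbf E\|X\|<\infty$. With $a=2d-\gamma\beta>d$,

$$\langle R_j^{\gamma\beta}\rangle\le\rho^{2d}\sum_jR_j^{-a}=a\rho^{2d}\int_\rho^\infty\frac{M(r)}{r^{a+1}}\,dr\le\frac{a\Delta}{a-d}\,n\rho^{d+\gamma\beta}=O_{\mathbf P}\big(n^{-\gamma\beta/d}\big)\ .$$

For our choice of $\gamma$, both $(1-\gamma)/2$ and $\gamma\beta/d$ equal $\beta/(2\beta+d)$. $\square$

**LEMMA 4.** *Let $(R_i,\zeta_i)$ be i.i.d., where $|\zeta_i|\le2$ and $R_i$ has distribution function $F$. For every $\epsilon\in(0,1)$, almost surely, for all large $n$ and all $r$,*

$$\Big|\sum_{i\le n}\zeta_iI_{R_i\le r}-n\mathbf E\{\zeta_1I_{R_1\le r}\}\Big|\le\epsilon nF(r)+\log^2n\ .$$

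PROOF. On an enlarged space, write $R_i=F^{\rm inv}(U_i)$ with $U_i$ uniform and $(U_i,\zeta_i)$ i.i.d. Then $R_i\le r$ means $U_i\le F(r)$. By Bernstein's inequality, each of the sums $\sum_i\zeta_i^{\pm}I_{U_i\le u}$ deviates from its mean by more than $(\epsilon nu+\log^2n)/4$ with probability at most $2\exp(-c_\epsilon\log^2n)$, where $c_\epsilon>0$.

Apply the union bound over $u=0,1/n,\dots,1$ and the Borel-Cantelli lemma. The sums are monotone in $u$, and their means change by at most 2 between neighboring grid points. This gives the bound for all $u$. $\square$

## 5. Distributions of positive dimension.

The example in Theorem 1 cannot in general be replaced by a distribution with a positive local dimension. Consider the estimate of degree two

$$m_n(x)=\frac{\sum_{i,j}Y_i\,R_j^{-2d}\,I_{R_i\le\sqrt{R_j}}}{\sum_{i,j}R_j^{-2d}\,I_{R_i\le\sqrt{R_j}}}\ .$$

Let $Y$ be bounded. Suppose that at $\mu$-almost all $x$, $\log F(r)/\log r$ tends to some $s=s(x)\in(0,d]$ as $r\downarrow0$. This covers all densities on smooth submanifolds of positive dimension, as well as the usual Cantor distribution. We claim that $m_n(x)\to m(x)$ almost surely at $\mu$-almost all $x$.

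The second relation in (7) holds $\mu$-almost everywhere for any $\mu$, by the Besicovitch differentiation theorem. The Borel-Cantelli lemma gives $\rho=n^{-1/s+o(1)}$, so that $nF(\sqrt{R_j})\ge n^{1/2+o(1)}$ for all $j$. Given $\epsilon>0$, Lemma 4 then provides a $\delta>0$ such that, eventually, the average response in every window of radius $\sqrt{R_j}\le\delta$ is within $\epsilon$ of $m(x)$.

The remaining windows have total weight at most $n^2\delta^{-4d}$. The window belonging to the nearest neighbor alone has weight $\rho^{-2d}M(\sqrt\rho)\ge n^{5/2+o(1)}$. The claim follows.

## 6. Universal consistency.

Universal consistency returns as soon as any one of three restrictions in (1) is lifted.

If $K$ may depend on $n$, the ordinary kernel estimate is universally consistent in degree one (Devroye and Wagner, 1980; Spiegelman and Sacks, 1980).

If the degree may grow, take $K\equiv1$ and let $G$ be the response of the point of $\tau$ nearest to $x$. This bagged nearest neighbor estimate is universally consistent when $k\to\infty$, however slowly, and $k/n\to0$ (Biau and Devroye, 2010).

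If the weight of an observation may depend on the whole sample, give the $i$-th nearest neighbor a weight proportional to $1/i$. With suitable tie-breaking, this estimate is universally consistent by the results of Stone (1977). Devroye, Györfi and Krzyżak (1998) pointed out that the Hilbert estimate imitates these weights when $X$ has a density. By Theorem 1, no estimate of finite degree can share their consistency for every $\mu$.

## 7. Extensions.

The proof of Theorem 1 uses very little about $G$. The two coupled samples have the same size and the same $X_i$, so $G$ may also depend on $n$ and on $X_1,\dots,X_n$.

Nor does it help to combine finitely many estimates $m_n^{(1)},\dots,m_n^{(r)}$ of finite degree into $\Phi(x,m_n^{(1)}(x),\dots,m_n^{(r)}(x))$ with a fixed continuous $\Phi$. We may truncate $\Phi$ to $[0,1]$ and take a common degree. Repeated use of Blass's theorem gives Lemma 1 for all $r$ kernels at once. By uniform continuity of $\Phi$ on the relevant compact set, (4) holds if $\eta$ is small enough, and the rest of the proof is unchanged. The lower bound then depends on $r$ and $\Phi$ as well.

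Abedsoltan, Radhakrishnan, Wu and Belkin (2024) noted that one attention layer with a suitable kernel computes the Hilbert estimate. The last remark shows that such a layer is never universally consistent if it has finitely many heads, bounded values, a continuous output map, and nonnegative normalized weights given by fixed functions of the query and one example.

We have not treated kernels that change sign, unbounded predictions $G$, or the discrimination rule obtained by thresholding (1). The constants $\epsilon_k$ produced by the proof are extremely small, and we do not know their best order in $k$.
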